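# Linear time-periodic systems with a prescribed Floquet matrix: A majorization criterion and sharp $\mathsf H_2$ error exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced models of linear time-periodic (LTP) systems are commonly built in Floquet form, with a constant state matrix and periodic input and output maps. We ask how much the choice of that matrix matters. Which systems can be approximated in $\mathsf H_2$ when the matrix is prescribed and only the two maps are free?

For stable targets with a fixed state matrix, uniformly bounded maps and uniformly positive Gramians, we prove that the optimal error tends to zero as the period $T$ grows if and only if the decay rates of the two matrices satisfy a weak majorization inequality. Frequencies and Jordan structure play no part. The criterion reads $\gamma\ge0$ for an explicit margin $\gamma$, and at nonresonant periods the optimal error is then $e^{-\gamma T}$ up to a power of $T$. If the approximant may use any multiple of the period, a scalar matrix is optimal among stable matrices of given size and trace. In that setting, the least error under a bound on the total damping alone is the value of a convex program.

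**AMS Subject Classification:** 93A15, 93C05, 93B11, 34D08

## 1. Introduction

We study real single-input/single-output LTP systems in Floquet form,

$$
\mathcal G:\quad \dot x(t)=Ax(t)+b(t)u(t),\qquad y(t)=c(t)^\top x(t)\qquad(\text{written }\mathcal G=[A,b,c]),
$$

where $A\in\mathbb R^{n\times n}$ is Hurwitz and $b,c$ are bounded, measurable and $T$-periodic. Every exponentially stable LTP system with bounded coefficients has such a form, after doubling the period if necessary.

Given a second Hurwitz matrix $Q\in\mathbb R^{m\times m}$, we wish to determine

$$
d_T(\mathcal G,Q)=\inf_{\tilde b,\tilde c}\big\|\mathcal G-[Q,\tilde b,\tilde c]\big\|_{\mathsf H_2},
\tag{1}
$$

where $\tilde b,\tilde c$ range over bounded measurable $T$-periodic functions. The target $\mathcal G$ may be a full model, or a reduced model that is to be implemented on a given time-invariant core.

The question arises from the work of Magruder, Gugercin and Beattie [1]. Their pole-residue formula for the periodic $\mathsf H_2$ inner product concerns systems that share one Floquet matrix, and their algorithm selects the reduced Floquet matrix by an optimal time-invariant method. It is natural to ask how large the class attached to one matrix is. With constant maps, the class is a finite-dimensional space of rational functions, and a missing pole forces a positive error. With periodic maps the answer is quite different.

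The *decay rates* of a matrix are the negated real parts of its eigenvalues. Denote those of $A$ by $\alpha_1\le\dots\le\alpha_n$ and those of $Q$ by $q_1\le\dots\le q_m$. Define the *margin*

$$
\gamma=\min_{1\le i\le n}h(\alpha_i),\qquad h(a)=\sum_{j=1}^m\min(a,q_j)-\sum_{i=1}^n\min(a,\alpha_i).
\tag{2}
$$

Fix $A$ and $Q$, and consider targets whose maps are bounded and whose Gramians are positive definite, uniformly in $T$ (Definition 2.1). We prove the following.

- The error $d_T$ tends to zero as $T\to\infty$ if and only if $\gamma\ge0$ (Theorem 4.2).
- If $\gamma\ge0$ and $m=n$, the matrix $A$ is diagonalizable, and the two lists of rates differ, then $d_T$ has exact order $T^{-1/2}$ (Theorem 4.2).
- If $\gamma\ge0$ and $T$ is large and nonresonant, then $d_T$ lies between constant multiples of $T^{-1}e^{-\gamma T}$ and $T^{-1/2}e^{-\gamma T}$ (Theorem 4.3). A single extra state can therefore turn algebraic convergence into exponential convergence.

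We then allow the approximant any multiple of the period. We determine exactly when one Floquet matrix is at least as good as another of the same size for every target (Corollary 4.4). We also identify the least error attainable under a bound on $-\operatorname{tr}Q$ (Theorem 4.5).

The lower bounds rest on a factorization of the approximant's monodromy matrix. Its factors are nearly block triangular, with a defect controlled by the $\mathsf H_2$ error and no bound assumed on $\tilde b$ or $\tilde c$. The upper bounds use a few state jumps per period, which a Floquet transformation absorbs into the two maps.

## 2. Background

### 2.1. Previous work on Floquet approximation and on perturbed exponents

Sandberg [2] shows that smooth periodic impulse responses can be approximated by Floquet–Fourier realizations. Magruder et al. [1] reduce such realizations through an associated time-invariant system and bound the resulting $\mathsf H_2$ error. Bender and Beattie [3] avoid the full Floquet transformation by extracting dominant Floquet modes. In all three works the state matrix is derived from the target. Modulating the ports of a fixed time-invariant network goes back to the $N$-path filter of Franks and Sandberg [4]. We know of no earlier characterization of the systems that a prescribed Floquet matrix can approximate.

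The closest results come from the theory of linear cocycles. Bochi and Bonatti [5] use majorization to describe the Lyapunov spectra produced by uniformly small perturbations along long periodic orbits. Arbieto and Bochi [6] prove that sums of leading exponents are upper semicontinuous under $L^p$ perturbations of a cocycle. We borrow two ideas from this literature: mixing exponents by exchanging directions, and bounding them through exterior powers.

Those results compare nearby state equations of equal dimension. In (1) only the scalar impulse responses are close, the dimensions may differ, and the monodromy is prescribed exactly. The exponential regime $\gamma>0$ occurs only when the dimensions do differ.

Assigning a monodromy matrix by feedback is classical [7], and Section 4.3 uses the partial-fraction form of single-input pole placement. The Gramian identities of Section 3.1 are periodic counterparts of identities behind the optimal projection equations [8]. The convex program of Section 4.4 is similar in spirit to the covariance formulation of sequential rate distortion [9].

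### 2.2. The periodic $\mathsf H_2$ norm

Write $\langle\cdot\rangle$ for the mean over a period. The impulse response of $\mathcal G$ is $g(t,s)=c(t)^\top e^{A(t-s)}b(s)$ for $t\ge s$. For a bounded periodic vector function $\beta$, put

$$
P_\beta(t)=\int_{-\infty}^t e^{A(t-s)}\beta(s)\beta(s)^\top e^{A^\top(t-s)}ds,\qquad
W(t)=\int_t^\infty e^{A^\top(s-t)}c(s)c(s)^\top e^{A(s-t)}ds .
$$

The Gramians of $\mathcal G$ are $P=P_b$ and $W$. The norm used in [1] is

$$
\|\mathcal G\|_{\mathsf H_2}^2=\Big\langle\int_{-\infty}^t g(t,s)^2\,ds\Big\rangle=\langle c^\top Pc\rangle=\langle b^\top Wb\rangle .
$$

It is unchanged when $T$ is replaced by a multiple of $T$.

**Definition 2.1.** The system $\mathcal G$ is *$K$-bounded* if $|b(t)|,|c(t)|\le K$ for all $t$. It is *$K$-regular* if, in addition, $P(t)\succeq K^{-1}I$ and $W(t)\succeq K^{-1}I$ for all $t$.

Two kinds of families are $K$-regular with $K$ independent of the period. One is a fixed system with positive definite Gramians, viewed with periods $T,2T,3T,\dots$. The other is a slowly modulated system $[A,b_0(t/T),c_0(t/T)]$ with $T$ large, where $b_0,c_0$ are continuous and $1$-periodic and every frozen system is minimal. In the second case the Gramians converge uniformly to the frozen Gramians.

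For fixed $T$, the system $[Q,\tilde b,\tilde c]$ depends continuously on $\tilde b,\tilde c\in L^2(0,T)$. Hence (1) is unchanged if the maps must have finite Fourier expansions, as in [1].

It is also unchanged if the approximant's reachability Gramian $\tilde P(t)$ must be positive definite. To see this, alter $\tilde b$ on an arbitrarily short interval so that $e^{-Qs}\tilde b(s)$ runs through a basis there. We assume $\tilde P\succ0$ in all lower bounds.

Throughout, $C$ and $T_0$ denote positive constants that may change from line to line. They depend only on $A,Q,K$ and on the parameters $\kappa,\delta,K'$ where these appear.

### 2.3. Decay rates and majorization

For $m\ge n$, let $\hat A=\operatorname{diag}(A,0)\in\mathbb R^{m\times m}$. Its ordered decay rates are $\hat\alpha=(0,\dots,0,\alpha_1,\dots,\alpha_n)$. Put $s_j=\hat\alpha_1+\dots+\hat\alpha_j$. The next lemma collects standard facts on weak majorization [10].

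**Lemma 2.2.** *We have $\gamma\ge0$ if and only if*

$$
m\ge n\quad\text{and}\quad q_1+\dots+q_j\ge s_j\quad(1\le j\le m).
\tag{3}
$$

*In that case $q\ge\bar q$ componentwise for some convex combination $\bar q$ of permutations of $\hat\alpha$. If $\gamma>0$, then $m>n$.*

*Proof.* The function $h$ vanishes at $0$, is concave between consecutive points of $0,\alpha_1,\dots,\alpha_n$, and is nondecreasing beyond $\alpha_n$. So $\gamma\ge0$ exactly when $h\ge0$ on $[0,\infty)$. Also $\gamma\le h(\alpha_1)\le(m-n)\alpha_1$, which gives the assertions about $m$.

For a nondecreasing vector $x\in\mathbb R^m$,

$$
\sum_{l=1}^m\min(a,x_l)=\min_{0\le j\le m}\big(x_1+\dots+x_j+(m-j)a\big),
\tag{4}
$$

and the index $j\ge1$ is a minimizer when $a=x_j$. Thus (3) implies $h\ge0$. Conversely, $h(\hat\alpha_j)\ge0$ implies the $j$th inequality in (3).

Now assume (3). Choose $a_0$ with $\sum_j\min(a_0,q_j)=s_m$, and set $\bar q_j=\min(a_0,q_j)$. Then $\sum_j\min(a,\bar q_j)\ge\sum_j\min(a,\hat\alpha_j)$ for all $a\ge0$, and the two vectors have the same sum. So $\hat\alpha$ majorizes $\bar q$. The theorems of Hardy–Littlewood–Pólya and Birkhoff [10, Ch. 2] express $\bar q$ as a convex combination of permutations of $\hat\alpha$. ∎

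**Definition 2.3.** Let $0<\kappa\le\frac12$, and list the $n+m$ eigenvalues of $A$ and $Q$ with multiplicity. The period $T$ is *$\kappa$-nonresonant* if $|1-e^{(\lambda-\lambda')T}|\ge\kappa$ for any two entries $\lambda,\lambda'$ of the list that have equal real parts.

This forces the $n+m$ eigenvalues to be distinct. When they are distinct, the excluded periods have density $O(\kappa)$. When they are also real, no period is excluded.

Let $\mu_i=e^{\lambda_iT}$, where the $\lambda_i$ are the eigenvalues of $A$, ordered so that $\operatorname{Re}\lambda_i=-\alpha_i$. Let $\chi_A$ and $\chi_Q$ be the characteristic polynomials of $e^{AT}$ and $e^{QT}$. For $\kappa$-nonresonant $T\ge T_0$, any two of the $n+m$ roots satisfy

$$
\kappa\max(|z|,|z'|)\le|z-z'|\le2\max(|z|,|z'|).
$$

Therefore, up to factors between $C^{-1}$ and $C$,

$$
|\chi_Q(\mu_i)|\asymp e^{-T\sum_j\min(\alpha_i,q_j)},\qquad
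|\mu_i\chi_A'(\mu_i)|\asymp e^{-T\sum_l\min(\alpha_i,\alpha_l)} .
\tag{5}
$$

## 3. An $\mathsf H_2$ Analysis of the Monodromy of an Approximant

In this section $\tilde{\mathcal G}=[Q,\tilde b,\tilde c]$ is any $T$-periodic system with $\tilde P\succ0$, and $\varepsilon=\|\mathcal G-\tilde{\mathcal G}\|_{\mathsf H_2}$.

### 3.1. Projection onto the State of the Approximant

Introduce the cross Gramian

$$
Z(t)=\int_{-\infty}^te^{A(t-s)}b(s)\tilde b(s)^\top e^{Q^\top(t-s)}ds
$$

and the periodic quantities

$$
U=Z\tilde P^{-1/2},\qquad f=\tilde P^{-1/2}\tilde b,\qquad \beta=b-Uf,\qquad D=P-UU^\top .
$$

Under a white noise input, $D$ is the covariance of the part of $x$ that cannot be estimated from the approximant's state. The normalized transition matrix is

$$
\Phi(t,s)=\tilde P(t)^{-1/2}e^{Q(t-s)}\tilde P(s)^{1/2}.
$$

**Lemma 3.1.**

1. *$D=P_\beta$, and $\varepsilon^2\ge\|[A,\beta,c]\|_{\mathsf H_2}^2=\langle\beta^\top W\beta\rangle$.*
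2. *$\langle|f|^2\rangle=-2\operatorname{tr}Q$.*
3. *For $t\ge s$ we have $\|\Phi(t,s)\|\le1$ and*

$$
\|U(t)\Phi(t,s)-e^{A(t-s)}U(s)\|^2\le C\int_s^t|\beta|^2 .
$$

*Proof.* We have $\dot Z=AZ+ZQ^\top+b\tilde b^\top$ and $\dot{\tilde P}=Q\tilde P+\tilde PQ^\top+\tilde b\tilde b^\top$. Put $X=Z\tilde P^{-1}$, so that $\beta=b-X\tilde b$ and $D=P-XZ^\top$. Differentiation gives

$$
\dot X=AX-XQ+\beta\tilde b^\top\tilde P^{-1},\qquad \dot D=AD+DA^\top+\beta\beta^\top .
\tag{6}
$$

The second equation has only one periodic solution, so $D=P_\beta$. Moreover,

$$
\varepsilon^2=\langle c^\top Pc-2c^\top Z\tilde c+\tilde c^\top\tilde P\tilde c\rangle
=\langle c^\top Dc\rangle+\langle|U^\top c-\tilde P^{1/2}\tilde c|^2\rangle ,
$$

which proves part 1. Part 2 follows by averaging $\frac{d}{dt}\log\det\tilde P=2\operatorname{tr}Q+|f|^2$.

For part 3, take a unit vector $\xi$. Set $z(t)=e^{Q(t-s)}\tilde P(s)^{1/2}\xi$ and $v=\tilde b^\top\tilde P^{-1}z$. Then

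$$
\frac{d}{dt}\,z^\top\tilde P^{-1}z=-v^2,
$$

so $|\Phi(t,s)\xi|^2+\int_s^tv^2=1$. By (6), the vector $Xz=U(t)\Phi(t,s)\xi$ satisfies $\frac d{dt}(Xz)=A(Xz)+\beta v$. Variation of constants and the Cauchy–Schwarz inequality finish the proof. ∎

### 3.2. A Nearly Triangular Factorization

**Lemma 3.2.** *Let $\mathcal G$ be $K$-regular, $m\ge n$ and $T\ge1$. Put $k=\lfloor T\rfloor$ and $\ell=T/k\in[1,2)$. There are $m\times m$ matrices $F_1,\dots,F_k$ with $\|F_i\|\le C$ whose product $F=F_k\cdots F_1$ is similar to $e^{QT}$, and matrices*

$$
F_i^0=\begin{bmatrix}e^{A\ell}&0\\B_i&\Gamma_i\end{bmatrix},\qquad\|B_i\|\le C,\quad\|\Gamma_i\|\le1,
$$

*such that the defects $\varepsilon_i=\|F_i-F_i^0\|$ satisfy $\sum_{i=1}^k\varepsilon_i^2\le CT\varepsilon^2$.*

*Proof.* A subscript $i$ on $P,U,D$ denotes the value at $t_i=i\ell$. Since $UU^\top=P-D$, the polar decomposition gives

$$
P_i^{-1/2}U_i=(I-P_i^{-1/2}D_iP_i^{-1/2})^{1/2}V_i,\qquad V_iV_i^\top=I_n .
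$$

As $0\preceq D\preceq P$ and $K^{-1}I\preceq P\preceq CI$, it follows that

$$
\|U_i-P_i^{1/2}V_i\|^2\le C\|D_i\| .
\tag{7}
$$

Complete the rows of $V_i$ to an orthonormal basis by the rows of a matrix $V_i^\perp$. Make the same choices at $i=0$ and $i=k$. Define

$$
S_i=\begin{bmatrix}P_i^{1/2}V_i\\V_i^\perp\end{bmatrix},\qquad F_i=S_i\Phi(t_i,t_{i-1})S_{i-1}^{-1}.
$$

The matrices $S_i^{\pm1}$ are bounded, and so are the $F_i$. Their product $F=S_0\Phi(T,0)S_0^{-1}$ is similar to $e^{QT}$. The lower right block of $F_i$ is the contraction $V_i^\perp\Phi(t_i,t_{i-1})(V_{i-1}^\perp)^\top$.

Let $F_i^0$ be $F_i$ with its first block row replaced by

$$
[\,e^{A\ell}\ \ 0\,]=e^{A\ell}P_{i-1}^{1/2}V_{i-1}S_{i-1}^{-1}.
$$

By (7) and Lemma 3.1(3),

$$
\varepsilon_i^2\le C\Big(\|D_i\|+\|D_{i-1}\|+\int_{t_{i-1}}^{t_i}|\beta|^2\Big).
$$

From $D=P_\beta$ we obtain

$$
\|D(t)\|\le C\int_{-\infty}^te^{-(t-s)/C}|\beta(s)|^2ds .
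\tag{8}
$$

By periodicity, $\sum_{i=1}^k\|D_i\|\le C\int_0^T|\beta|^2$. Finally, $\int_0^T|\beta|^2\le KT\varepsilon^2$ by Lemma 3.1(1). ∎

We write $\wedge^jF$ for the $j$th exterior power of $F$.

**Lemma 3.3.** *In the setting of Lemma 3.2, let $F^0=F_k^0\cdots F_1^0$ and $\delta>0$. For $1\le j\le m$,*

$$
\|\wedge^jF^0\|\le Ce^{-(s_j-\delta)T},\qquad
\|\wedge^jF-\wedge^jF^0\|\le Ce^{-(s_j-\delta)T}\big(e^{CT\varepsilon}-1\big).
$$

*If $A$ is diagonalizable, one may take $\delta=0$.*

*Proof.* A product of $l$ consecutive matrices $F_i^0$ has first block row $[\,e^{Al\ell}\ \ 0\,]$. Its second block row is bounded uniformly in $l$, because the $\Gamma_i$ are contractions and $\sum_{i\ge0}\|e^{Ai\ell}\|\le C$. The product is therefore $e^{\hat Al\ell}$ times a matrix of norm at most $C$.

The generator of the group $\wedge^je^{\hat At}$ has spectral abscissa $-s_j$, and it is diagonalizable when $A$ is. So the $j$th exterior power of the product has norm at most $Ce^{-(s_j-\delta)l\ell}$. The case $l=k$ is the first estimate.

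Next write $\wedge^jF_i=\wedge^jF_i^0+R_i$, where $\|R_i\|\le C\varepsilon_i$, and expand $\wedge^jF$. Consider the term that contains the factors $R_i$ with $i$ in a set $I$. It also contains $|I|+1$ possibly empty runs of unperturbed factors, of total length $k-|I|$. Its norm is thus at most

$$
Ce^{-(s_j-\delta)T}\prod_{i\in I}(C\varepsilon_i).
$$

Summing over nonempty $I$ gives the bound $Ce^{-(s_j-\delta)T}\big(\prod_i(1+C\varepsilon_i)-1\big)$. Lemma 3.2 and the Cauchy–Schwarz inequality give $\sum_i\varepsilon_i\le CT\varepsilon$. ∎

### 3.3. Lower Bounds for the Error

**Theorem 3.4.** *Let $\mathcal G=[A,b,c]$ be $T$-periodic and $K$-regular.*

1. *If $\gamma<0$, then $d_T(\mathcal G,Q)\ge C^{-1}$, whatever the period.*
2. *If $m=n$, $q\ne\alpha$ and $T\ge1$, then $d_T(\mathcal G,Q)\ge C^{-1}T^{-1/2}$.*
3. *If $\gamma\ge0$ and $T\ge T_0$ is $\kappa$-nonresonant, then $d_T(\mathcal G,Q)\ge C^{-1}T^{-1}e^{-\gamma T}$.*

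*Proof.* (1) If $m<n$, then $P-D=UU^\top$ is singular, so $\|D(t)\|\ge K^{-1}$ for all $t$. By (8) and Lemma 3.1(1), $\langle\|D\|\rangle\le C\varepsilon^2$, and the claim follows.

If $m\ge n$, Lemma 2.2 provides an index $j$ with $2\delta:=s_j-(q_1+\dots+q_j)>0$. Regard both systems as $NT$-periodic, which changes neither $\varepsilon$ nor $K$. The spectral radius of $\wedge^jF$ is at most its norm, so Lemma 3.3 gives

$$
e^{-(s_j-2\delta)NT}\le Ce^{-(s_j-\delta)NT+CNT\varepsilon}.
$$

Letting $N\to\infty$ yields $\delta\le C\varepsilon$.

(2) Here $F_i^0=e^{A\ell}$, and we use the standard roughness argument for exponential dichotomies [11]. Choose $a>0$, belonging to neither list of rates, such that $\#\{j:q_j<a\}\ne\#\{i:\alpha_i<a\}$. Put

$$
F_i(\theta)=e^{A\ell}+\theta(F_i-e^{A\ell}),\qquad 0\le\theta\le1 .
$$

The number of eigenvalues of $F_k(\theta)\cdots F_1(\theta)$ outside the circle $|z|=e^{-aT}$ differs at $\theta=0$ and $\theta=1$. For some $\theta$, an eigenvalue therefore lies on that circle.

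Extend the $F_i$ periodically. An associated eigenvector generates a bounded nonzero sequence $(y_i)_{i\in\mathbb Z}$ with $y_i=e^{a\ell}F_i(\theta)y_{i-1}$. Thus

$$
y_i=e^{(A+aI)\ell}y_{i-1}+w_i,\qquad \sup_i|w_i|\le e^{2a}\max_i\varepsilon_i\,\sup_i|y_i| .
$$

The matrix $A+aI$ has no eigenvalue on the imaginary axis. Solving forward on its stable subspace and backward on its unstable subspace gives $\sup|y_i|\le C\sup|w_i|$. Hence $\max_i\varepsilon_i\ge C^{-1}$, and Lemma 3.2 gives $T\varepsilon^2\ge C^{-1}$.

(3) Now $m\ge n$ and $A$ is diagonalizable. The block triangular matrix $F^0$ has $e^{AT}$ as a diagonal block, so $\det(\mu_iI-F^0)=0$. Recall that

$$
\det(zI-F)=\sum_{j=0}^m(-1)^jz^{m-j}\operatorname{tr}\wedge^jF .
$$

Subtract the same expansion for $F^0$. Lemma 3.3 with $\delta=0$, followed by (4), gives

$$
|\chi_Q(\mu_i)|\le C\sum_{j=1}^me^{-T((m-j)\alpha_i+s_j)}\big(e^{CT\varepsilon}-1\big)
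\le Ce^{-T\sum_l\min(\alpha_i,\alpha_l)}\big(e^{CT\varepsilon}-1\big).
$$

Choose $i$ with $h(\alpha_i)=\gamma$ and apply (5). We obtain $e^{CT\varepsilon}-1\ge C^{-1}e^{-\gamma T}$, and the claim follows on taking logarithms. ∎

## 4. An Approximation Framework for a Prescribed Floquet Matrix

### 4.1. Connection to Systems with State Jumps

Let $m\ge n$ and $E=[\,I_n\ \ 0\,]\in\mathbb R^{n\times m}$. We run the target together with $m-n$ idle states, and apply a few linear jumps in each period.

**Lemma 4.1.** *Let $\mathcal G$ be $K$-bounded and $T\ge1$. Let $0=\tau_0<\tau_1<\dots<\tau_\nu=T$ with $\nu\le K'$, and let $J_1,\dots,J_\nu$ be real matrices of norm at most $K'$. Suppose that*

$$
M=J_\nu e^{\hat A(\tau_\nu-\tau_{\nu-1})}\cdots J_1e^{\hat A\tau_1}
$$

*is similar to $e^{QT}$. Then*

$$
d_T(\mathcal G,Q)\le C\eta\,T^{-1/2},\qquad \eta=\max_l\|E(J_l-I)\| .
$$

*Proof.* Let $\Psi(t,s)$ be the transition matrix of $\dot z=\hat Az$ with the jump $z\mapsto J_lz$ at the times $\tau_l+T\mathbb Z$. The jumps are invertible because $M$ is. Write $M=Se^{QT}S^{-1}$ with $S$ real. The matrix $L(t)=\Psi(t,0)Se^{-Qt}$ is $T$-periodic, and $\Psi(t,s)=L(t)e^{Q(t-s)}L(s)^{-1}$. Therefore the maps

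$$
\tilde b=L^{-1}E^\top b,\qquad\tilde c=L^\top E^\top c
\tag{9}
$$

are admissible in (1). They give the impulse response $\tilde g(t,s)=c(t)^\top E\Psi(t,s)E^\top b(s)$.

For $0\le t-s\le T$ we have $\|\Psi(t,s)\|\le C$. The matrix $M$ has norm at most $C$ and spectral radius at most $e^{-q_1}$. Its Schur form then shows that $\|M^N\|\le Ce^{-N/C}$. Hence $\|\Psi(t,s)\|\le Ce^{-(t-s)/(CT)}$ for all $t\ge s$.

Let $s'$ be the smaller of $t$ and the first jump time after $s$. Until time $s'$ the range of $E^\top$ evolves under $A$, so

$$
\|\Psi(t,s)E^\top\|\le Ce^{-(t-s)/(CT)}e^{-(s'-s)/C}.
$$

Integrate over each interval between jumps and sum over the periods. This gives

$$
\int_{-\infty}^t\|\Psi(t,s)E^\top\|^2ds\le C,
\tag{10}
$$

and the same bound holds for left limits in $t$.

Since $E\hat A=AE$, variation of constants gives

$$
E\Psi(t,s)E^\top-e^{A(t-s)}=\sum_{s<\tau\le t}e^{A(t-\tau)}E(J_\tau-I)\Psi(\tau-,s)E^\top ,
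$$

where $\tau$ runs over the jump times and $J_\tau$ is the jump at $\tau$. By (10) and the triangle inequality,

$$
\Big(\int_{-\infty}^t|\tilde g(t,s)-g(t,s)|^2ds\Big)^{1/2}\le C\eta\sum_{\tau\le t}e^{-(t-\tau)/C}.
$$

The last sum is at most $C$, and so is its integral over one period. Squaring and averaging proves the lemma. ∎

### 4.2. The Majorization Criterion

**Theorem 4.2.** *If $\gamma\ge0$, then $d_T(\mathcal G,Q)\to0$ as $T\to\infty$, uniformly over $K$-bounded $T$-periodic systems with state matrix $A$. If $A$ is also diagonalizable, then $d_T(\mathcal G,Q)\le CT^{-1/2}$ for $T\ge1$.*

*Consequently, along any family of $K$-regular systems with state matrix $A$ and periods $T\to\infty$,*

$$
d_T(\mathcal G,Q)\to0\quad\Longleftrightarrow\quad\gamma\ge0\quad\Longleftrightarrow\quad(3)\text{ holds}.
$$

*If $\gamma\ge0$, $m=n$, $q\ne\alpha$ and $A$ is diagonalizable, then $d_T(\mathcal G,Q)\asymp T^{-1/2}$ along such a family.*

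*Proof.* Suppose first that $A$ is diagonalizable. In a fixed real basis of $\mathbb R^m$,

$$
e^{\hat At}=O(t)e^{-t\operatorname{diag}\hat\alpha}
$$

with $O(t)$ orthogonal. We define the jumps in this basis.

By Lemma 2.2, $q\ge\bar q=\sum_{l=1}^\nu\theta_l\Pi_l\hat\alpha$, where the $\Pi_l$ are permutation matrices and the positive weights $\theta_l$ sum to one.

Write the real Jordan form of $Q$ as a sum $-\operatorname{diag}q+\Omega+N$ of commuting matrices, with $\Omega$ skew-symmetric and $N$ nilpotent. Rescaling the Jordan chains shows that $e^{QT}$ is similar to

$$
e^Ne^{T\Omega}e^{-T\operatorname{diag}q}=He^{-T\operatorname{diag}\bar q},\qquad H=e^Ne^{T\Omega}e^{-T\operatorname{diag}(q-\bar q)} .
$$

Here $\|H\|\le\|e^N\|$ for every $T$. Choose $\tau_l-\tau_{l-1}=\theta_lT$ and

$$
J_l=\Pi_{l+1}^\top\Pi_l\,O(\theta_lT)^\top\quad(l<\nu),\qquad J_\nu=\Pi_1^\top H\,\Pi_\nu\,O(\theta_\nu T)^\top .
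$$

These jumps are bounded independently of $T$. Multiplying out gives $M=\Pi_1^\top He^{-T\operatorname{diag}\bar q}\Pi_1$, so Lemma 4.1 yields $d_T\le CT^{-1/2}$.

For general $A$, take a small $\delta>0$ and a real matrix $A'$ with simple eigenvalues. Choose $A'$ so close to $A+\delta I$ that it is Hurwitz and its ordered decay rates do not exceed those of $A$. Then (3) holds for $A'$. Moreover, for every period,

$$
\|[A,b,c]-[A',b,c]\|_{\mathsf H_2}^2\le K^4\int_0^\infty\|e^{At}-e^{A't}\|^2dt ,
$$

and the right side tends to zero as $A'\to A$. This proves uniform convergence. The remaining assertions follow from Theorem 3.4(1) and (2). ∎

### 4.3. The Exact Error Exponent

When $\gamma>0$, one jump per period suffices, and it can be chosen to change the target's states by an exponentially small amount.

**Theorem 4.3.** *Let $\gamma\ge0$, and let $\mathcal G=[A,b,c]$ be $K$-regular with a $\kappa$-nonresonant period $T\ge T_0$. Then*

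$$
C^{-1}T^{-1}e^{-\gamma T}\le d_T(\mathcal G,Q)\le C\,T^{-1/2}e^{-\gamma T}.
$$

*In particular, $T^{-1}\log d_T(\mathcal G,Q)\to-\gamma$ along such periods. The upper bound needs only $K$-boundedness.*

*Proof.* The lower bound is Theorem 3.4(3). For $\gamma=0$ the upper bound is contained in Theorem 4.2. Assume $\gamma>0$, so that $d=m-n\ge1$.

Expand

$$
\frac{\chi_Q(z)}{\chi_A(z)}=\pi(z)+\sum_{i=1}^n\frac{\varrho_i\mu_i}{z-\mu_i},\qquad
\varrho_i=\frac{\chi_Q(\mu_i)}{\mu_i\chi_A'(\mu_i)} .
\tag{11}
$$

By (5), $|\varrho_i|\le Ce^{-h(\alpha_i)T}\le Ce^{-\gamma T}$. The polynomial $\pi$ is monic of degree $d$. Its coefficients are bounded, since it is the quotient in a division of monic polynomials with bounded coefficients. Let $H_\pi$ be its companion matrix, normalized so that $e_1^\top(zI-H_\pi)^{-1}e_d=1/\pi(z)$.

Write $A=\sum_i\lambda_ix_iy_i^\top$ with $y_i^\top x_j=\delta_{ij}$. Choose real vectors for real eigenvalues and conjugate vectors for conjugate eigenvalues. Then $v=\sum_iy_i$ and $w=-\sum_i\varrho_ix_i$ are real. Set

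$$
J=\begin{bmatrix}I_n&we_1^\top\\e_dv^\top&H_\pi\end{bmatrix},\qquad
M=Je^{\hat AT}=\begin{bmatrix}e^{AT}&we_1^\top\\e_dv^\top e^{AT}&H_\pi\end{bmatrix}.
\tag{12}
$$

A Schur complement and the rank-one determinant formula give

$$
\det(zI-M)=\chi_A(z)\Big(\pi(z)-v^\top e^{AT}(zI-e^{AT})^{-1}w\Big)=\chi_Q(z),
$$

where the last step uses (11). Since $\chi_Q$ has simple roots, $M$ is similar to $e^{QT}$. Also $\|J\|\le C$ and $\|E(J-I)\|=|w|\le Ce^{-\gamma T}$. Lemma 4.1 with $\nu=1$ completes the proof. ∎

The construction is summarized below. Its first two steps do not involve $b$ or $c$.

**Algorithm 1** (Transfer of an LTP model to a prescribed Floquet matrix). Given $[A,b,c]$ and $Q$, with $\gamma>0$ and a nonresonant period $T$:

1. Compute $\pi$ and $\varrho_1,\dots,\varrho_n$ from (11).
2. Form $M$ as in (12), and find a real invertible $S$ with $MS=Se^{QT}$.
3. Set $L(t)=e^{\hat At}Se^{-Qt}$ on $[0,T)$, extend it periodically, and define $\tilde b,\tilde c$ by (9).

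### 4.4. Reduced Models and a Bound on the Total Damping

We now fix a $T$-periodic target and allow the approximant any multiple of the period:

$$
d_*(\mathcal G,Q)=\inf_{k\ge1}d_{kT}(\mathcal G,Q).
$$

In the next result the order $r$ is arbitrary. In particular, it covers reduced models with $r\ll n$.

**Corollary 4.4.** *Let $Q,Q'\in\mathbb R^{r\times r}$ be Hurwitz, with ordered decay rates $q$ and $q'$. Then $d_*(\mathcal G,Q')\le d_*(\mathcal G,Q)$ for every target $\mathcal G$ if and only if*

$$
q_1'+\dots+q_j'\ge q_1+\dots+q_j\qquad(1\le j\le r).
$$

*In particular:*

1. *$d_*(\mathcal G,Q)$ depends on $Q$ only through its decay rates.*
2. *For every target, $-aI_r$ minimizes $d_*$ among Hurwitz $r\times r$ matrices of trace $-ra$.*
3. *As $a\to\infty$, $d_*(\mathcal G,-aI_r)$ decreases to the infimum of the error over all exponentially stable order-$r$ models with bounded coefficients and period a multiple of $T$.*

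*Proof.* Suppose the inequalities hold. By Theorem 4.2, each $kT$-periodic system with state matrix $Q$ is a limit of $NkT$-periodic systems with state matrix $Q'$. Hence $d_*(\mathcal G,Q')\le d_*(\mathcal G,Q)$.

Suppose instead that one inequality fails. Take a target with state matrix $Q$ and positive definite Gramians; its maps can be chosen as in Section 2.2. Then $d_*(\mathcal G,Q)=0<d_*(\mathcal G,Q')$ by Theorem 3.4(1).

Statements 1 and 2 follow at once. For statement 3, any such model has a real Floquet form after doubling its period, and its Floquet matrix is dominated by $-aI_r$ for large $a$. ∎

Call $-\operatorname{tr}Q$ the *total damping* of the approximant. We finish by finding the error that remains when it is limited to $\rho>0$. For a bounded $T$-periodic vector function $p$, let $Y_p=P-P_{b-p}$. Define

$$
\Delta(\rho)=\inf\left\{\|[A,b-p,c]\|_{\mathsf H_2}\;:\;
\begin{bmatrix}Y_p(t)&p(t)\\p(t)^\top&\sigma(t)\end{bmatrix}\succeq0\ \text{ a.e.},\quad\langle\sigma\rangle\le2\rho\right\},
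\tag{13}
$$

where the scalar function $\sigma$ is also bounded and $T$-periodic. The map $p\mapsto Y_p(t)$ is concave in the semidefinite order, so (13) is a convex program in $(p,\sigma)$.

**Theorem 4.5.** *Let $\mathcal G=[A,b,c]$ satisfy $P\succ0$, and let $Q\in\mathbb R^{m\times m}$ be Hurwitz with $-\operatorname{tr}Q=\rho$. Then*

$$
d_*(\mathcal G,Q)\ge\Delta(\rho).
$$

*Equality holds if $m\ge n$ and all decay rates of $Q$ are equal. If $n=1$, equality holds for every such $Q$, whatever its rates.*

*Proof.* Given a $kT$-periodic approximant, put $p=Uf$ and $\sigma=|f|^2$ in the notation of Lemma 3.1. Then $Y_p=UU^\top$, so the matrix in (13) is a Gram matrix. The same lemma gives $\langle\sigma\rangle=2\rho$ and $\|[A,b-p,c]\|_{\mathsf H_2}\le\varepsilon$.

Now average $(p,\sigma)$ over its $k$ translates by multiples of $T$. The result is $T$-periodic. By convexity it is feasible and has objective value at most $\varepsilon$. This proves the inequality.

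For the converse, let $(p,\sigma)$ be feasible. For small $\theta>0$ the pair

$$
\Big(\theta b,\ \frac{\theta}{2-\theta}\,b^\top P^{-1}b\Big)
$$

is feasible, and $Y_{\theta b}=(2\theta-\theta^2)P\succ0$. Take a convex combination that gives this pair an arbitrarily small weight. We may then assume that $Y=Y_p\succ0$, and hence $\langle p^\top Y^{-1}p\rangle\le2\rho$.

Put $\beta=b-p$, and consider the order-$n$ system

$$
\mathcal R:\quad\dot\xi=A_p(t)\xi+p(t)u,\qquad y=c(t)^\top\xi,\qquad A_p=A+\beta p^\top Y^{-1}.
$$

The equation $\dot Y=AY+YA^\top+bb^\top-\beta\beta^\top$ can be written in the two forms

$$
\dot Y=A_pY+YA_p^\top+pp^\top=AY+YA_p^\top+bp^\top .
\tag{14}
$$

By the first form, unforced solutions satisfy $\frac d{dt}\xi^*Y^{-1}\xi=-|p^\top Y^{-1}\xi|^2$. A Floquet solution with a multiplier of modulus at least one would therefore have $p^\top Y^{-1}\xi=0$ almost everywhere. It would then solve $\dot\xi=A\xi$, which is impossible. So $\mathcal R$ is exponentially stable.

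By (14), $Y$ is both the reachability Gramian of $\mathcal R$ and its cross Gramian with $\mathcal G$. Thus

$$
\|\mathcal G-\mathcal R\|_{\mathsf H_2}^2=\langle c^\top(P-Y)c\rangle=\|[A,b-p,c]\|_{\mathsf H_2}^2 .
$$

Averaging $\frac d{dt}\log\det Y$ gives $-2\langle\operatorname{tr}A_p\rangle=\langle p^\top Y^{-1}p\rangle\le2\rho$. So the decay rates of a real $2T$-periodic Floquet form of $\mathcal R$ sum to at most $\rho$.

Pad these rates with zeros to length $m$. The $j$ smallest then sum to at most $j\rho/m$, which verifies (3) when the rates of $Q$ are equal. When $n=1$, the only nontrivial inequality in (3) is the last one, and it holds for every $Q$ of total damping $\rho$. In both cases Theorem 4.2 shows that $\mathcal R$ is a limit of $2kT$-periodic systems with state matrix $Q$. Therefore $d_*(\mathcal G,Q)\le\Delta(\rho)$. ∎

For a time-invariant target, averaging over all translates shows that $p$ and $\sigma$ may be taken constant. Then (13) is a finite-dimensional convex program.

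## 5. Examples

The following examples are evaluated analytically.

### 5.1. A First-Order Target

Let $\mathcal G=[-1,1,1]$, regarded as $T$-periodic.

*Insufficient damping.* For constant $p$ we have $Y_p=(2p-p^2)/2$. The constraint in (13) becomes $0\le p\le2\rho/(1+\rho)$. For every Hurwitz $Q$, of any size, it follows that

$$
\frac{d_*(\mathcal G,Q)}{\|\mathcal G\|_{\mathsf H_2}}=\frac{\max(1-\rho,0)}{1+\rho},\qquad\rho=-\operatorname{tr}Q .
$$

For $Q=\operatorname{diag}(-0.3,-0.5)$ this equals $1/9$.

*No extra state.* For $Q=-2$ we have $\gamma=0$, and $d_T\asymp T^{-1/2}$.

*One extra state.* For $Q=\operatorname{diag}(-0.5,-0.7)$ we have $\gamma=0.2$. Both prescribed modes decay more slowly than the target, yet the optimal error is $e^{-0.2T}$ up to a power of $T$. With $\mu=e^{-T}$, $\nu_1=e^{-0.5T}$ and $\nu_2=e^{-0.7T}$, the jump (12) is

$$
J=\begin{bmatrix}1&-(\mu-\nu_1)(\mu-\nu_2)/\mu\\1&\nu_1+\nu_2-\mu\end{bmatrix}.
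$$

The extra state samples the first state and holds it for one period. It then returns the sample with a weight close to $-e^{-0.2T}$. This weak echo is enough to produce the prescribed multipliers.

### 5.2. A Second-Order Target

Let $A=\operatorname{diag}(-1,-5)$ and $b=c=(1,1)^\top$.

- For $Q=-3I_2$ we have $\gamma=0$, and $d_T\asymp T^{-1/2}$.
- For $Q=\operatorname{diag}(-0.5,-100)$ we have $\gamma=-0.5$. The error stays bounded away from zero despite the much larger total damping.
- For $Q=\operatorname{diag}(-0.5,-0.7,-100)$ we have $\gamma=0.2$. One additional slow state gives exponential convergence.

### 5.3. The Role of Nonresonance

The criterion of Theorem 4.2 holds for every Hurwitz $Q$, but Theorem 4.3 needs a spectral hypothesis. Take $\mathcal G=[-1,1,1]$ and $Q=-2I_m$, so that $\gamma=m-1$. Every approximant satisfies $\tilde g(t+T,s)=e^{-2T}\tilde g(t,s)$. The error kernel $\phi=g-\tilde g$ therefore obeys

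$$
\phi(t+T,s)-e^{-2T}\phi(t,s)=(e^{-T}-e^{-2T})\,g(t,s)\qquad(t\ge s).
$$

Hence $2d_T\ge(e^{-T}-e^{-2T})\|\mathcal G\|_{\mathsf H_2}$. For $m\ge3$ the exponent $\gamma$ is not attained.

## 6. Conclusions

For uniformly regular targets with long periods, a prescribed Floquet matrix need not share any pole with the target. The sign of the margin (2) decides whether approximation is possible. When it is possible and the period is nonresonant, the margin is the exact error exponent. When multiples of the period are allowed, Floquet matrices of a given size are ordered by weak majorization of their decay rates, and the cost of limited total damping is given by a convex program.

These results concern approximation and do not address conditioning. The maps (9) can vary exponentially in $T$ over one period and may need many Fourier coefficients. The associated time-invariant system of [1] may then have a very large norm. We have not determined the optimal error under bounds on the size or harmonic content of the maps, the exponent for repeated eigenvalues, or the exact power of $T$ in Theorem 4.3.
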